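# Running a Near-optimal Auction without Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Huang, and Zhang (STOC 2019) proved that learning a $(1-\epsilon)$-optimal single-item auction for $n$ independent regular bidders takes $\tilde\Theta(n\epsilon^{-3})$ samples per bidder. We show that running such an auction takes far fewer. If the seller can draw samples of individual bidders after receiving the bids, then $\epsilon^{-2}\,\mathrm{polylog}(n/\epsilon)$ samples per bidder suffice in expectation. This holds in every single-parameter environment in which serving nobody is feasible. In downward-closed environments the mechanism is truthful for every realization of the samples. In other environments it is truthful in expectation and may pay rebates.

We also obtain $\tilde O(H\epsilon^{-2})$ samples per bidder for values in $[1,H]$, and $\tilde O(\epsilon^{-2})$ for values in $[0,1]$ with additive error $\epsilon$ times the rank, both in downward-closed environments. For a single item and continuous MHR distributions, $\tilde O(\epsilon^{-1})$ samples per bidder suffice, with truthfulness in expectation and rebates. All four bounds are tight up to poly-logarithmic factors for a single item. As a by-product, the $\tilde O(n\epsilon^{-3})$ learning bound for regular bidders extends to all of the above environments.

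## 1 Introduction

A seller faces $n$ bidders whose values are drawn independently from $\mathbf D=D_1\times\dots\times D_n$. She would like to run Myerson's optimal auction [19], but her only access to $\mathbf D$ is by sampling. How many samples does she need?

Cole and Roughgarden [6] showed that the number of samples *per bidder* must grow with $n$. Guo, Huang, and Zhang [10] determined the growth for a single item. For regular distributions it is $\tilde\Theta(n\epsilon^{-3})$, or about $n^2\epsilon^{-3}$ values in total. These results require the algorithm to output a whole auction, which specifies an outcome for every bid profile.

To make a sale, however, the seller needs the outcome of only one profile. The distinction matters when a prior is used once or a few times, as when a simulator produces a different prior for each item. We therefore let the mechanism draw samples *on demand*, after it sees the bids, and count the expected number of values drawn. The sampling oracle and the revenue benchmark are unchanged. Truthfulness must be exact, although a bidder's report now influences which data are collected.

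We show that in this model the linear dependence on $n$ becomes poly-logarithmic. For regular and continuous MHR distributions, the exponent of $\epsilon^{-1}$ drops as well.

### 1.1 Previous Approaches

**Learning the Whole Auction.** Early bounds came from uniform convergence over a class of auctions [7, 9, 18] or from estimating revenue curves [6, 21]. The tight bounds of [10] use the *dominated empirical distribution*, which underestimates every sale probability. Their analysis rests on strong revenue monotonicity [7].

It is tempting to run this algorithm with a sample size that depends on the bid, but there are two obstacles. First, ironing is global: new samples in the tail can change the ironed virtual value of a low bid. Raising a bid could then lower its estimated virtual value, which breaks truthfulness. Second, the resulting rule is no longer the optimal auction of any one of the estimates, so strong revenue monotonicity does not apply. That property also fails in downward-closed environments other than matroids [5].

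**Stronger Oracles.** The linear dependence on $n$ can be removed if the seller may query exact quantiles [4] or sample from chosen quantile intervals [15]. Such oracles reach rare values at unit cost. We use ordinary samples and pay in full for each rare value that we need.

### 1.2 Our Contributions

Table 1 summarizes the results. Theorems 1–3 give the upper bounds and Theorem 4 the lower bounds.

| Setting | Learning, single item [10] | On demand | Our upper bound covers |
|---|---|---|---|
| Regular | $\tilde\Theta(n\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-2})$ | all environments† |
| Continuous MHR | $\tilde\Omega(n\epsilon^{-3/2})$, $\tilde O(n\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1})$ | single item† |
| $[1,H]$ | $\tilde\Theta(nH\epsilon^{-2})$ | $\tilde\Theta(H\epsilon^{-2})$ | downward-closed |
| $[0,1]$-additive | $\tilde\Theta(n\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ | downward-closed |

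*Table 1: Samples per bidder. Lower bounds are for a single item, and the additive error is $\epsilon$ times the rank. A dagger marks truthfulness in expectation with rebates. Regular bidders in downward-closed environments need neither relaxation.*

The on-demand bounds are expectations, and a rare bid can trigger much more sampling. The factor-$n$ saving also requires that bidders can be sampled separately. For regular bidders, Theorem 4 shows that $T$ single-item auctions cost $\tilde\Theta(T\epsilon^{-2})$ samples per bidder until $T$ reaches order $n/\epsilon$. At that point the cost meets the bound of [10].

**Our Algorithm.** We assign each bid a score that plays the role of its virtual value. A bid of quantile $q$ is scored from about $\epsilon^{-2}/q$ samples, down to a cutoff $q_0=\mathrm{poly}(\epsilon/n)$. Since $q$ is uniform, the expected cost is about $\epsilon^{-2}\ln(1/q_0)$. We build the score from one dominated empirical distribution per dyadic quantile scale. Finer scales never revise the scores assigned at coarser ones.

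**Analysis via Monopoly Pricing.** Following Bulow and Roberts [3], we view a score as a rule that posts a price for every production cost $\lambda$. We show that each price is nearly optimal, and that the expected excess of the score over $\lambda$ nearly equals the profit of that price. These two properties replace strong revenue monotonicity in every downward-closed environment.

**Beyond Downward-closed Environments.** In a public project with $n$ uniform bidders, the optimal revenue is $\Theta(\sqrt n)$. A bias of $\epsilon$ in every score would overwhelm it. We remove the bias by using sample ranks, whose distribution is known exactly. We also reconstruct a concave revenue curve whose slope at any point can be computed from the scales up to that point.

**MHR Distributions.** Here close contests are rare. We compute virtual values coarsely and refine them only while the winner remains undecided.

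**Lower Bound Constructions.** We adapt the meta hard instance of [10]. When a bidder's value falls in a critical set, the mechanism must either identify her distribution or risk choosing the wrong winner.

### 1.3 Other Related Works

For a single bidder, Huang, Mansour, and Roughgarden [16] found the tight learning exponents. Our MHR analysis uses their observation that pricing losses are of second order. Jin et al. [17] removed the logarithmic factors for regular and MHR distributions, and Hanneke et al. [11] studied distribution-dependent rates. Chen et al. [5] gave nearly tight additive learning bounds for bounded values beyond matroids. In all of these works the data are collected before the bid arrives.

Sampling at run time is standard in black-box reductions [12]. We take the use of exactly uniform sample ranks from Hartline and Taggart [13]. Dyadic quantile scales appear in Hu et al. [15]. Our randomized payments follow [1, 2], with the randomized truncation of [20], and our MHR mechanism uses successive elimination [8]. Other forms of locality have been studied for function reconstruction [22], for computing parts of an allocation [14], and for the information about the prior needed to implement an optimal auction [23].

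## 2 Preliminaries

### 2.1 Model

An *environment* is a compact set $\mathcal X\subseteq[0,1]^n$ of allocations that contains $\mathbf 0$. It is *downward-closed* if setting a coordinate to zero preserves feasibility. Its *rank* is $k=\max_{\mathbf x\in\mathcal X}\sum_i x_i$. Write
$$h(\mathbf s)=\max_{\mathbf x\in\mathcal X}\langle \mathbf s,\mathbf x\rangle .$$
We always select the lexicographically largest maximizer. Its $i$-th coordinate is nondecreasing in $s_i$.

Bidder $i$ has value $v_i\ge0$, and her utility is $v_ix_i$ minus her payment. Let $\mathrm{Opt}(\mathbf D)$ be the supremum of the expected revenue over Bayesian incentive compatible (BIC), interim individually rational mechanisms.

For a distribution $D$, define
$$Q(p)=\Pr[v\ge p],\qquad v(q)=\max\{p:Q(p)\ge q\},\qquad R(q)=q\,v(q).$$
A draw from $D$ can be written as $v(U)$, where its *quantile* $U$ is uniform on $[0,1]$. We call $D$ *regular* if the revenue curve $R$ is concave on $(0,1]$, and we extend $R$ to $0$ by continuity. We call $D$ *continuous MHR* if it has no atoms and $-\ln Q$ is convex.

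**On-demand Sample Complexity.** Each bidder $i$ has a *tape* of independent samples from $D_i$, independent of the values and of the other tapes. The mechanism knows $\mathcal X$, $\epsilon$, and the family of distributions. It receives the bids $\mathbf b$, reads prefixes of the tapes adaptively, and chooses an outcome. Revenue and the number of samples read are averaged over the tapes, the mechanism's coins, and the truthful bids.

A mechanism is *universally truthful* if, for all tapes and coins, truthful bidding is dominant and individually rational, and payments are nonnegative. It is *truthful in expectation* if, for all tapes, truthful bidding is dominant in expectation over the coins and never gives negative realized utility. In the latter case a realized payment may be negative, which is a rebate.

Throughout, $0<\epsilon\le\frac12$. The notation $\tilde O$ hides poly-logarithmic factors in $n$, $H$, and $\epsilon^{-1}$. We let $C$ be a sufficiently large absolute constant, on which the constants in our error terms do not depend.

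### 2.2 Technical Preliminaries

**Lemma 1 (Myerson [19]; see also [3]).**

*(a) If each $x_i$ is nondecreasing in $b_i$, then the following nonnegative payments make truthful bidding dominant and individually rational:*
$$b_ix_i(\mathbf b)-\int_0^{b_i}x_i(z,\mathbf b_{-i})\,dz. \tag{1}$$

*(b) Suppose each $D_i$ is bounded or continuous MHR. Let $\phi_i$ be the ironed virtual value, that is, the slope of the least concave majorant of $R_i$ at bidder $i$'s quantile. Every BIC, interim individually rational mechanism earns at most $\mathbf E\sum_i\phi_ix_i$. Moreover, $\mathrm{Opt}(\mathbf D)=\mathbf E\,h(\boldsymbol\phi)$, and $\mathbf E(\phi_i-\lambda)^+=\max_p(p-\lambda)^+Q_i(p)$ for $\lambda\ge0$.*

**Lemma 2.** *Let $\eta,\gamma,\delta\in(0,\frac12]$. With probability $1-\delta$, the empirical distribution $\hat D$ of $O\big(\frac{1}{\eta\gamma}\ln\frac1{\eta\gamma\delta}\big)$ samples satisfies $|\hat D(I)-D(I)|\le\eta D(I)+\gamma$ for every interval $I$.*

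*Proof.* Work in quantile space with a grid of mesh $1/\lceil8/\gamma\rceil$. By Bernstein's inequality and a union bound, every grid interval of length $\mu$ has error at most $\eta\mu+\gamma/2$. Any other interval lies between two grid intervals whose lengths are within $\gamma/4$ of its own. ∎

The next lemma lets us ignore extreme quantiles in any environment.

**Lemma 3.** *Let $\mathbf D$ be regular and $0<a\le\frac14$. Let each $\Psi_i:[0,1]\to[0,\infty)$ be continuous and concave, with $\Psi_i(0)=0$ and $\Psi_i\ge R_i$ on $[a,1-a]$. For independent uniform $U_1,\dots,U_n$,*
$$\mathbf E\,h\big(\Psi_1'(U_1),\dots,\Psi_n'(U_n)\big)\ge(1-2a)^n\,\mathrm{Opt}(\mathbf D).$$

*Proof.* We may assume that $\mathbf D$ is bounded. Indeed, capping values at $M$ replaces $R_i$ by the smaller concave curve $\min\{R_i(q),Mq\}$. Any BIC allocation rule for $\mathbf D$ can be run on the capped prior by redrawing a value $M$ conditioned on being at least $M$. Interim allocations and Myerson payments below $M$ do not change. By monotone convergence, the revenue is recovered as $M\to\infty$.

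Let $\mathbf x(\mathbf q)$ maximize $\sum_iR_i'(q_i)x_i$, using right derivatives. Put $q_i=(u_i-a)^+/(1-2a)$. Define $\mathbf y(\mathbf u)=\mathbf x(\mathbf q)$ if all $u_i<1-a$, and $\mathbf y(\mathbf u)=\mathbf 0$ otherwise.

Fix $\mathbf u_{-i}\in[0,1-a)^{n-1}$. As a function of $q_i$, the rule $x_i$ is a mixture of threshold rules, given by a nonnegative measure $\mu$ on the thresholds $q\in[0,1]$. Since $R_i$ is concave and nonnegative, $R_i(a+(1-2a)q)\ge(1-2a)R_i(q)$. Hence
$$\int_0^1\Psi_i'\,y_i\,du_i=\int\Psi_i\big(a+(1-2a)q\big)\,d\mu\ge(1-2a)\int R_i\,d\mu=(1-2a)\int_0^1R_i'\,x_i\,dq_i\ge0 .$$
The event $\mathbf u_{-i}\in(a,1-a)^{n-1}$ has probability $(1-2a)^{n-1}$, and conditioned on it $\mathbf q_{-i}$ is uniform. Keep only this event, sum over $i$, and apply Lemma 1(b). ∎

## 3 Upper Bounds

Each of our mechanisms is a *score auction*. Bidder $i$'s tape defines a nondecreasing score function $S_i$, and the allocation maximizes $\sum_iS_i(b_i)x_i$. The bid determines only how much of the tape must be read to evaluate $S_i$. The allocation rule is therefore monotone on every tape.

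### 3.1 Lazy Dominated Empirical Myerson

Set $H=1$ for regular and $[0,1]$-bounded distributions, and let
$$J=\lceil2\log_2(CnH/\epsilon)\rceil,\qquad \eta=\frac{\epsilon}{CJ^2},\qquad \gamma_j=\frac{\eta2^{-j}}{H}.$$
We describe one bidder and omit her index. Split her tape into batches $j=0,\dots,J$. Batch $j$ has $O(2^jHJ\eta^{-2})$ samples, enough for Lemma 2 with parameters $\eta/2$, $\gamma_j/2$, and $2^{-J}/(J+1)$. Call the tape *good* if the lemma's conclusion holds for every batch. This has probability at least $1-2^{-J}$.

Let $\hat Q_j(p)$ be the fraction of batch $j$ that is at least $p$. Put $\bar v_{-1}=0$ and
$$\tilde Q_j(p)=\frac{(\hat Q_j(p)-\gamma_j/2)^+}{1+\eta/2},\qquad \bar v_j=\max\Big\{\bar v_{j-1},\ \max\{p:\tilde Q_j(p)\ge2^{-j-1}\}\Big\}.$$
On a good tape,
$$(1-\eta)Q-\gamma_j\le\tilde Q_j\le Q, \tag{2}$$
and consequently
$$\tilde Q_j(p)\ge(1-5\eta)Q(p)\quad\text{whenever }Q(p)\ge2^{-j-2}, \tag{3}$$
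$$Q(\bar v_j)\ge2^{-j-1},\qquad \Pr[v>\bar v_j]\le2^{-j}. \tag{4}$$

> **Algorithm 1: Lazy Dominated Empirical Myerson**
>
> 1. For a cost $\lambda\ge0$, let $p_j(\lambda)$ be the largest maximizer of $(p-\lambda)\tilde Q_j(p)$ over $p\in(\bar v_{j-1},\infty]$. The price $\infty$ earns $0$.
> 2. The *level* of $\lambda$ is the least $j$ with $p_j(\lambda)\le\bar v_j$. The set of accepted bids is then $A(\lambda)=[p_j(\lambda),\infty)$.
> 3. If there is no such $j$, the level is $J+1$. Then $A(\lambda)=(\bar v_J,\infty)$ if $\lambda<\bar v_J$, and $A(\lambda)=\emptyset$ otherwise.
> 4. Let $S(b)=\min\{\lambda\ge0:b\notin A(\lambda)\}$.
> 5. Run the score auction, exclude bidders of score $0$, and charge (1). Read a bidder's batch $j\ge1$ only if her bid exceeds $\bar v_{j-1}$.

**Lemma 4.** *On every tape, $S$ is nondecreasing, takes finitely many values, and satisfies $S(b)>\lambda$ if and only if $b\in A(\lambda)$. Its restriction to $[0,\bar v_j]$ depends only on batches $0,\dots,j$.*

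*Proof.* Step 1 maximizes over finitely many linear functions of $\lambda$. Hence $p_j$ is a nondecreasing, right-continuous step function, and so is the level. A price used at level $j\le J$ lies in $(\bar v_{j-1},\bar v_j]$. The sets $A(\lambda)$ therefore shrink as $\lambda$ grows, are constant on finitely many intervals of the form $[\lambda',\lambda'')$, and are empty for $\lambda\ge\bar v_J$. Finally, a bid $b\le\bar v_j$ is accepted only at costs of level at most $j$. ∎

Thus the batches read in Step 5 determine both the allocation and the payments.

**Theorem 1.** *In every downward-closed environment, Algorithm 1 is universally truthful and has the following guarantees in expectation.*

1. *If $\mathbf D$ is regular, it earns at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$ and reads $O(\epsilon^{-2}\log^6(n/\epsilon))$ samples per bidder.*
2. *If values lie in $[1,H]$, it earns at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$ and reads $O(H\epsilon^{-2}\log^6(nH/\epsilon))$ samples per bidder.*
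3. *If values lie in $[0,1]$, it earns at least $\mathrm{Opt}(\mathbf D)-\epsilon k$ and reads $O(\epsilon^{-2}\log^6(n/\epsilon))$ samples per bidder.*

### 3.2 Meta Analysis

Fix the tapes and let $\mathrm{Rev}$ be the expected revenue over the values. For each bidder, define the price, sale probability, profit, and excess score at cost $\lambda$:
$$p(\lambda)=\inf A(\lambda),\qquad q(\lambda)=\Pr[S(v)>\lambda],\qquad g(\lambda)=(p(\lambda)-\lambda)\,q(\lambda),$$
$$\sigma(\lambda)=\mathbf E(S(v)-\lambda)^+=\int_\lambda^\infty q(s)\,ds .$$
An empty acceptance set earns $0$.

#### Step 1: From Monopoly Pricing to Auctions

**Lemma 5.** *Let $\mathbf D'$ be a bounded product distribution, and let $\pi_i(\lambda)=\max_p(p-\lambda)^+\Pr_{D_i'}[v\ge p]$. Suppose that for some $\alpha,\zeta,\beta\ge0$, every bidder satisfies, at every $\lambda\ge0$,*
$$\pi\le(1+\alpha)\sigma+\zeta q+\beta,\qquad \sigma\le(1+\alpha)g+\zeta q+\beta. \tag{5}$$
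*Then $\mathrm{Opt}(\mathbf D')\le(1+\alpha)^2\,\mathrm{Rev}+(2+\alpha)(\zeta+n\beta)k$.*

*Proof.* Let $\phi_i$ be the ironed virtual value under $D_i'$, and let $Z_i=(1+\alpha)S_i+\zeta$. Restricting to the event $S_i>\lambda$ shows that
$$\mathbf E(Z_i-\lambda)^+\ge(1+\alpha)\sigma_i(\lambda)+\zeta q_i(\lambda)\ge\mathbf E(\phi_i-\lambda)^+-\beta .$$
As a function of one coordinate $s\ge0$, the function $h$ is convex and nondecreasing with slope at most $k$. It therefore equals a constant plus $\int(s-\lambda)^+d\nu(\lambda)$, for a measure $\nu$ on $[0,\infty)$ of mass at most $k$. By independence, replacing $\phi_i^+$ by $Z_i$ loses at most $\beta k$ in expectation. Doing so for each bidder in turn gives
$$\mathrm{Opt}(\mathbf D')\le\mathbf E\,h(\mathbf Z)+n\beta k\le(1+\alpha)\,\mathbf E\,h(\mathbf S)+(\zeta+n\beta)k .$$

Next fix the bids of everyone but $i$. Her allocation has the form $\sum_lw_l\mathbf 1[S_i>\lambda_l]$, with $w_l,\lambda_l\ge0$ and $\sum_lw_l\le k$. Her expected payment is $\sum_lw_l\,p_i(\lambda_l)q_i(\lambda_l)$. By the second inequality in (5),
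$$\mathbf E\big[S_i\mathbf 1[S_i>\lambda]\big]=\sigma_i(\lambda)+\lambda q_i(\lambda)\le(1+\alpha)p_i(\lambda)q_i(\lambda)+\zeta q_i(\lambda)+\beta .$$
Sum with weights $w_l$, average over the other bids, and sum over $i$. This gives $\mathbf E\,h(\mathbf S)\le(1+\alpha)\mathrm{Rev}+(\zeta+n\beta)k$, and the lemma follows. ∎

#### Step 2: Every Price Is Nearly Optimal

Assume that the tape is good. Let
$$\pi(\lambda)=\max_{p\le\bar v_J}(p-\lambda)^+Q(p)$$
be the monopoly profit when values are capped at $\bar v_J$. Let $\tilde\pi(\lambda)$ be the estimated profit of the algorithm's price. That is, $\tilde\pi(\lambda)=(p(\lambda)-\lambda)\tilde Q_j(p(\lambda))$ at level $j\le J$, and $\tilde\pi(\lambda)=g(\lambda)$ at level $J+1$. Define the nonincreasing error term
$$e(\lambda)=\begin{cases}0&\text{for regular distributions,}\\ 4\eta\,q(\lambda)+2H2^{-J}&\text{for values in }[0,H].\end{cases}$$

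**Lemma 6.** *At every $\lambda\ge0$ we have $\tilde\pi\le g\le\pi\le(1+O(J\eta))\,\tilde\pi+e$.*

*Proof.* The first two inequalities follow from (2) and the definitions. For the third, fix $\lambda$ and let
$$M_j=\sup_{p>\bar v_{j-1}}(p-\lambda)^+Q(p).$$
Then $M_0\ge\pi$. Suppose that $p_j(\lambda)>\bar v_j$. By (2)–(4), every $p\in(\bar v_{j-1},\bar v_j]$ satisfies
$$(1-5\eta)(p-\lambda)^+Q(p)\le(p_j(\lambda)-\lambda)\tilde Q_j(p_j(\lambda))\le M_{j+1}.$$
Hence $M_{j+1}\ge(1-5\eta)M_j$. From now on let $j$ be the level of $\lambda$. We have shown that $\pi\le(1-5\eta)^{-j}M_j$.

*Bounded distributions.* If $j\le J$, then (2) and (4) give $(1-\eta)M_j\le\tilde\pi+H\gamma_j\le\tilde\pi+2\eta q(\lambda)$. If $j=J+1$, then $M_j\le H2^{-J}$. Both cases imply the claim.

*Regular distributions, $j\le J$.* The function $G(u)=R(u)-\lambda u$ is concave, and a price $p$ with $Q(p)>0$ earns at most $G(Q(p))$. Write $q=q(\lambda)\ge2^{-j-1}$. By (3), every price $p>\bar v_{j-1}$ with $Q(p)\ge q/2$ earns at most $\tilde\pi/(1-5\eta)$. Applying this to $p=v(q/2)$ gives $G(q/2)\le\tilde\pi/(1-5\eta)$. We also have $G(q)\ge\tilde\pi$. For $u\le q/2$, concavity now yields
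$$G(u)\le\max\{G(q/2),\,2G(q/2)-G(q)\}\le(1+O(\eta))\tilde\pi .$$
This covers the remaining prices, so $M_j\le(1+O(\eta))\tilde\pi$.

*Regular distributions, $j=J+1$.* We may assume $\pi>0$. Then $M_{J+1}>0$, so $u_0=\Pr[v>\bar v_J]$ is positive. Since $v(\cdot)$ is continuous, $v(u_0)=\bar v_J$, and hence $G(u_0)=\tilde\pi$. The supremum of $G$ is at least $M_{J+1}$ on $(0,u_0]$ and at least $\pi$ on $[u_0,1]$. By concavity, $\tilde\pi\ge\min\{\pi,M_{J+1}\}\ge(1-5\eta)^{J+1}\pi$. ∎

#### Step 3: Scores Agree with Profits

**Lemma 7.** *At every $\lambda\ge0$ we have $|\sigma-\pi|\le O(J^2\eta)\,\pi+O(J)\,e$.*

*Proof.* Within a level, $\tilde\pi$ is continuous and piecewise linear. Write its slope as $-\tilde q$. Then $\tilde q$ is the estimated sale probability of the current price, so $(1-5\eta)q\le\tilde q\le q$. Also, $\tilde\pi$ vanishes at large costs.

The level changes at most $J+1$ times. Consider a change at $\lambda'>\lambda$. Since $\pi$ is continuous and both $\pi$ and $e$ are nonincreasing, Lemma 6 places both one-sided limits of $\tilde\pi$ at $\lambda'$ in
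$$\big[\pi(\lambda')-O(J\eta)\pi(\lambda)-e(\lambda),\ \pi(\lambda')\big].$$
Summing the jumps gives
$$\Big|\tilde\pi(\lambda)-\int_\lambda^\infty\tilde q(s)\,ds\Big|\le(J+1)\big(O(J\eta)\pi(\lambda)+e(\lambda)\big).$$
The integral lies between $(1-5\eta)\sigma(\lambda)$ and $\sigma(\lambda)$. One more application of Lemma 6 finishes the proof. ∎

### 3.3 Proof of Theorem 1

Truthfulness follows from Lemmas 1(a) and 4. On a good tape, batch $j$ is read with probability at most $2^{1-j}$ by (4). A tape is bad with probability at most $2^{-J}$. The expected number of samples per bidder is therefore $O(HJ^2\eta^{-2})=O(HJ^6\epsilon^{-2})$.

All tapes are good except with probability $n2^{-J}\le\epsilon/C$. Payments are nonnegative, so it suffices to bound the revenue on good tapes.

**Regular Distributions.** Let $\mathbf D'$ cap each bidder's value at her $\bar v_J$. Lemmas 6 and 7 give (5) with $\alpha=O(\epsilon/C)$ and $\zeta=\beta=0$. By (4), the capped revenue curves agree with the original ones on $[2^{-J},1]$. Lemma 3 then gives $\mathrm{Opt}(\mathbf D')\ge(1-2^{1-J})^n\mathrm{Opt}(\mathbf D)$, and Lemma 5 completes the proof.

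**Bounded Distributions.** Removing the cap increases $\pi$ by at most $H2^{-J}$. Hence (5) holds for $\mathbf D'=\mathbf D$, with $\alpha,\zeta=O(\epsilon/C)$ and $n\beta=O(nJH2^{-J})=O(\epsilon/C)$. Lemma 5 bounds the loss by $O(\epsilon/C)(\mathrm{Opt}(\mathbf D)+k)$. Finally, $\mathrm{Opt}(\mathbf D)\ge k$ for values in $[1,H]$, and $\mathrm{Opt}(\mathbf D)\le k$ for values in $[0,1]$. ∎

### 3.4 Arbitrary Single-parameter Environments

**Theorem 2.** *For regular bidders in any environment, there is a mechanism that is truthful in expectation, earns at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$ in expectation, and reads $O(\epsilon^{-2}\log^4(n/\epsilon))$ samples per bidder in expectation. Moreover, a universally truthful mechanism with the same expected revenue can be learned from $O(n\epsilon^{-3}\log^3(n/\epsilon))$ samples per bidder, drawn before the bids.*

Let $J=\lceil\log_2(Cn/\epsilon)\rceil$, $a=2^{-J}$, $\eta=1/\lceil CJ/\epsilon\rceil$, and $\delta=\eta a^2$. We break ties among samples and bids by independent uniform labels, fixed in advance. Comparing two draws is then the same as comparing their quantiles. Since $R$ is concave and nonnegative, for $0\le\theta\le1$ we have
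$$|u'-u|\le\theta\min\{u,1-u\}\quad\Longrightarrow\quad|R(u')-R(u)|\le\theta R(u). \tag{6}$$

**Ladders.** The *depth* of $u\in(0,1)$ is the least $j\ge2$ with $\min\{u,1-u\}\ge2^{-j}$. A point of depth $j\le J+1$ is a *grid point* if it is a multiple of $\eta2^{-j}$. Let $a=u_1<\dots<u_N=1-a$ be the grid points of depth at most $J$. Put $u_0=0$ and $u_{N+1}=1$, and call $(u_{m-1},u_m]$ *cell* $m$.

A *ladder* has one batch of $K2^j-1$ samples for each depth $j$, where $K=\Theta(J\eta^{-2})$ is a multiple of $1/\eta$. Its *rung* at a grid point $u$ of depth $j$ is the $(uK2^j)$-th highest sample of batch $j$. The quantile $U_u$ of this rung is a uniform order statistic, so
$$\mathbf E\,U_u=u. \tag{7}$$
Call the ladder *good* if $|U_u-u|\le\eta2^{-j}/4$ for every grid point $u$, where $j$ is its depth. A violation requires a binomial count of variance $O(K)$ to deviate by $\Omega(\eta K)$. By Bernstein's inequality and a union bound, the ladder is good with probability at least $1-\delta$. On a good ladder, $U_u$ increases with $u$.

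Each bidder has two independent ladders. The *pricing ladder*, with rungs $P_u$, assigns her bid to a cell. The *estimation ladder*, with rungs $P'_u$, assigns a score to each cell.

**Reconstructing the Revenue Curve.** Let $r(u)=uP'_u/(1-\eta)$. If the estimation ladder is good, (6) gives $R\le r\le(1+3\eta)R$ at all grid points.

For $3\le l\le J+1$, write $z=2^{-l}$. Let $\Psi_l$ be the least concave function on $[0,1]$ that lies above the points $(u,r(u))$ of depth at most $l$ and above the two points
$$\Big(0,\ 2r(z)-\frac{r(2z)}{1+3\eta}\Big),\qquad\Big(1,\ 2r(1-z)-\frac{r(1-2z)}{1+3\eta}\Big).$$
Let $\rho=1+27\eta$. At a grid point $u$ of depth $j\le J$, define
$$\Psi(u)=\min_{3\le l\le j+1}\rho^{\,l}\,\Psi_l(u).$$
This uses only batches of depth at most $j+1$. Set $\Psi(0)=\Psi(1)=0$ and interpolate linearly on each cell. The weights $\rho^{\,l}$ ensure that unread batches would not have changed the minimum.

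**Lemma 8.** *If the estimation ladder is good, then $\Psi$ is concave, $\Psi\le\rho^{J+2}R$ at $u_1,\dots,u_N$, and $\Psi\ge(1-\eta)R$ on $[a,1-a]$.*

*Proof.* First, $\Psi_l\ge R$ at every grid point. This is immediate for depths up to $l$. On $[0,z]$, the function $\Psi_l$ dominates the line through $(z,R(z))$ and $(2z,R(2z))$, because it does so at both endpoints. That line dominates $R$ on $[0,z]$. The interval $[1-z,1]$ is symmetric. The same argument shows that $\Psi_l\ge0$.

Second, $\Psi_l(u)\le\rho R(u)$ for $u\in[2z,1-2z]$. Let $L$ be a supporting line of $R$ at $u$. The function $L-R$ is nonnegative and nonincreasing on $[0,u]$, which gives $2R(z)-R(2z)\le L(0)$. Since $R(2z)\le2R(z)$, the added point at $0$ has height at most $L(0)+12\eta R(z)$. The added point at $1$ is bounded symmetrically. Hence all points that define $\Psi_l$ lie below the line
$$y\mapsto(1+3\eta)L(y)+12\eta\big[(1-y)R(z)+yR(1-z)\big].$$
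By concavity, $(1-u)R(z)$ and $uR(1-z)$ are both at most $R(u)$. So this line is at most $\rho R(u)$ at $u$.

Now let $u$ be a grid point of depth $j\le J$. For every $l\ge j+2$,
$$\rho^{j+1}\Psi_{j+1}(u)\le\rho^{j+2}R(u)\le\rho^{\,l}\Psi_l(u).$$
Thus, at $u_1,\dots,u_N$, the function $\Psi$ equals the nonnegative concave function $\min_{3\le l\le J+1}\rho^{\,l}\Psi_l$ and lies between $R$ and $\rho^{J+2}R$. Lowering the endpoints to zero and interpolating preserves concavity. The lower bound between grid points follows from (6). ∎

> **Algorithm 2: Scoring a bid in an arbitrary environment**
>
> 1. Start at the cell $m$ with $u_m=\frac12$.
> 2. If the bid is below $P_{1/2}$, increase $m$ until the bid is above $P_{u_m}$ or $m=N+1$. The score is the smallest slope of $\Psi$ on the visited cells.
> 3. Otherwise, decrease $m$ while $m>1$ and the bid is above $P_{u_{m-1}}$. The score is the largest slope of $\Psi$ on the visited cells.

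The starting cell counts as visited in both cases, so the score is nondecreasing in the bid on every tape.

*Proof of Theorem 2.* We first analyze the score auction with payments (1).

*Revenue.* Condition on the estimation ladders, and assume that all are good. This has probability at least $1-n\delta$. By Lemma 8, each score is then the slope of $\Psi$ on the bidder's final cell.

On a good pricing ladder, the final cell is at most $m$ exactly when the bid is above $P_{u_m}$. By (7), a truthful bid is above $P_{u_m}$ with probability exactly $u_m$. So, over the value and the pricing ladder, cell $m$ has probability at least
$$(u_m-u_{m-1})-2\delta\ge(1-2a)(u_m-u_{m-1}). \tag{8}$$

Fix the other bidders' cells, and let $y_1\ge\dots\ge y_{N+1}$ be bidder $i$'s allocations in her cells. On a good pricing ladder, her expected payment is $\sum_{m\le N}(y_m-y_{m+1})R(U_{u_m})$. By (6) and Lemma 8, her overall expected payment is at least $(1-\delta)(1-\eta)\rho^{-J-2}$ times
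$$\sum_{m=1}^N(y_m-y_{m+1})\Psi(u_m)=\sum_{m=1}^{N+1}y_m\big(\Psi(u_m)-\Psi(u_{m-1})\big).$$
The left side is nonnegative. The right side is the expectation of her score times her allocation when her cell is that of a uniform point. Average over the other bidders' cells using (8), and sum over $i$. The expected revenue is at least
$$(1-\delta)(1-\eta)\rho^{-J-2}(1-2a)^{n-1}\ \mathbf E\,h\big(\Psi_1'(U_1),\dots,\Psi_n'(U_n)\big).$$
Lemma 3, applied to $\Psi_i/(1-\eta)$, shows that this is at least $(1-O(\epsilon/C))\mathrm{Opt}(\mathbf D)$.

Reading both ladders in full takes $O(K2^J)$ samples per bidder. This proves the second statement of the theorem.

*Samples for the allocation.* Algorithm 2 examines a rung of depth $j\ge3$ only if the bid is above $P_{2^{1-j}}$ or below $P_{1-2^{1-j}}$. By (7), this has probability at most $2^{2-j}$. Reaching depth $j$ costs $O(K2^j)$ samples in the two ladders. The expected cost is $O(KJ)=O(\epsilon^{-2}J^4)$.

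*Samples for the payments.* The integral in (1) may depend on deep batches, so we estimate it without bias. Draw $z$ uniformly from $[0,b_i]$, and an independent integer $d$ with $\Pr[d\ge j]=2^{-j}$. Let $j(z)$ be the depth of the deepest batch needed to score $z$. Score $z$, aborting if a batch deeper than $d$ is required, and charge
$$b_ix_i(\mathbf b)-b_i\,2^{j(z)}\,x_i(z,\mathbf b_{-i})\,\mathbf 1[j(z)\le d].$$
This has expectation (1) and never exceeds $b_ix_i(\mathbf b)$. Its expected cost is $\sum_j2^{-j}O(K2^j)=O(KJ)$ samples. ∎

### 3.5 Continuous MHR Distributions

**Theorem 3.** *For a single item and continuous MHR bidders, there is a mechanism that is truthful in expectation, earns at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$ in expectation, and reads $\tilde O(\epsilon^{-1})$ samples per bidder in expectation.*

Let $\Lambda=-\ln Q$, so that $\Lambda(v)$ is a standard exponential random variable. The virtual value is $\phi(z)=z-1/\Lambda'(z)$, using the right derivative. For $\lambda\ge0$, let $p^*(\lambda)=\inf\{z:\phi(z)\ge\lambda\}$ and $\Lambda^*(\lambda)=\Lambda(p^*(\lambda))$. Both are continuous while $\lambda$ is below the top of the support, and we set them to $\infty$ otherwise. A finite $p^*$ maximizes $G_\lambda(p)=(p-\lambda)Q(p)$ and satisfies
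$$\Lambda'(p^*-)\le\frac1{p^*-\lambda}\le\Lambda'(p^*). \tag{9}$$

**Confidence Intervals.** Let $J=\lceil\log_2(Cn/\epsilon)\rceil$. Construct $\bar v_0,\dots,\bar v_J$ as in Section 3.1, but with $\eta=\frac18$ and $H=1$. Then (4) still holds, and locating a bid among these boundaries costs $\tilde O(1)$ samples in expectation.

The mechanism has stages $w=w_0,w_0/2,\dots,w_*$. Here $w_0=\frac1{10(J+2)}$, and $w_*$ is the first term that is at most $\sqrt{\epsilon/C}$.

For $z<z'$, let $d(z,z')=1-Q(z')/Q(z)$. For each stage $w$ and each $j\le J$, take a batch of $\tilde O(2^jw^{-3})$ samples. Apply Lemma 2 with $\eta=w/20$ and $\gamma=2^{-j-1}w^2/20$. Whenever $z\le\bar v_j$, the empirical version $\hat d$ of $d$ satisfies $|\hat d-d|\le(wd+w^2)/4$. Hence the quantities $d^{\pm}=(\hat d\pm w^2/4)/(1\mp w/4)$ satisfy
$$d-(wd+w^2)\le d^-\le d\le d^+\le d+(wd+w^2). \tag{10}$$
We choose the failure probabilities so that (4) and (10) hold for all bidders and batches with probability $1-2^{-J}\epsilon$. In that case we call the tapes *good*. An undefined $\hat d$ is set to $0$.

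For $z\le\bar v_J$, use the stage-$w$ batch of the least $j$ with $z\le\bar v_j$, and define
$$\psi_w^-(z)=\sup_{0\le u<z}\Big(z-\frac{z-u}{d^-(u,z)}\Big),\qquad\psi_w^+(z)=\inf_{u>z}\Big(u-\frac{u-z}{d^+(z,u)}\Big).$$
Terms with $d^-\le0$ count as $-\infty$. Make both functions nondecreasing by replacing each with its supremum over $[0,z]$.

**Lemma 9.** *Suppose the tapes are good, $z\le\bar v_J$, and $\lambda\ge0$. Then $\psi^-_w(z)\le\phi(z)\le\psi_w^+(z)$, and:*

*(a) If $z>p^*(\lambda)$ and $\psi_w^-(z)\le\lambda$, then $\Lambda(z)\le\Lambda^*(\lambda)+12w$ and $G_\lambda(z)\ge(1-26w^2)G_\lambda(p^*(\lambda))$.*

*(b) If $\psi_w^+(z)\ge\lambda$ and $\psi_w^+(z)>0$, then $\Lambda(z)\ge\Lambda^*(\lambda)-12w$.*

*Proof.* For $u<u'$, put $\tau=\Lambda(u')-\Lambda(u)$, so that $d(u,u')=1-e^{-\tau}$. The inequalities $1-e^{-\tau}\le\tau\le e^\tau-1$ and the convexity of $\Lambda$ give
$$\phi(u)\le u-\frac{u'-u}{e^\tau-1}=u'-\frac{u'-u}{d(u,u')}\le\phi(u').$$
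The last inequality is used only when $Q(u')>0$. Together with (10) and the monotonicity of $\phi$, this proves the first claim.

(a) Let $\tau=\Lambda(z)-\Lambda(p^*)\le J+1$, $d=1-e^{-\tau}$, and $y=\frac{z-p^*}{z-\lambda}$. Taking $u=p^*$ in the definition of $\psi_w^-$ shows that $d^-\le y$. By (9), $\tau\ge\frac y{1-y}$, that is, $y\le\frac\tau{1+\tau}$. Therefore
$$\frac1{1+\tau}-e^{-\tau}\le d-y\le wd+w^2 .$$
For $1\le\tau\le J+1$ the left side is at least $\frac1{4(J+2)}>2w$, which is impossible. For $\tau<1$ it is at least $\tau^2/11$, and $d\le\tau$, so $\tau\le12w$. It follows that $d-y\le13w^2$ and $y\le\frac12$. Hence
$$\frac{G_\lambda(z)}{G_\lambda(p^*)}=\frac{1-d}{1-y}\ge1-26w^2 .$$

(b) Letting $u\downarrow z$ shows that $\psi_w^+(z)\le z$, so $p^*$ is finite. By the continuity of $\Lambda^*$, we may assume $\psi_w^+(z)>\lambda$. After decreasing $z$, we may also assume that this holds before the running supremum is taken. There is nothing to prove unless $z<p^*$.

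Let $\tau=\Lambda(p^*)-\Lambda(z)$, $d=1-e^{-\tau}$, and $y=\frac{p^*-z}{p^*-\lambda}<1$. Taking $u=p^*$ shows that $y\le d^+$, and (9) gives $\tau\le y$. Thus $\tau^2/3\le\tau-d\le w\tau+w^2$, so $\tau\le4w$. ∎

To keep the mechanism truthful on bad tapes, we force the intervals to be nested. Start from $[S^-,S^+]=[-\infty,\infty]$. At stage $w$, first replace $S^-$ by the median of $S^-,\psi_w^-,S^+$. Then replace $S^+$ by the median of $S^-,\psi_w^+,S^+$. Call the results $S_w^-$ and $S_w^+$, and set both to $+\infty$ for bids above $\bar v_J$. These functions are always nondecreasing. On good tapes and for bids up to $\bar v_J$,
$$\psi_w^-\le S_w^-\le\phi\le S_w^+\le\psi_w^+ .$$

The score is $S=S^-_{w_*}$. The item goes to the highest positive score, with ties broken by index. By nesting, the following procedure finds this winner on every tape.

> **Algorithm 3: A single item with MHR bidders**
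>
> 1. If some bidders bid above their $\bar v_J$, the first of them wins. Otherwise all bidders are active, and Step 2 determines the winner.
> 2. At each stage $w$, compute the intervals of the active bidders. Drop a bidder if her $S_w^+$ is nonpositive or is smaller than another active bidder's $S_w^-$. Stop if nobody remains, or if exactly one bidder remains and her $S_w^-$ is positive. After the last stage, compare the scores.
> 3. Let $b$ be the winning bid. With probability $\sqrt\epsilon$, compute the winner's threshold bid $p$ and charge $b-(b-p)/\sqrt\epsilon$. Otherwise charge $b$.

*Proof of Theorem 3.* The payment has expectation $p$ and is at most $b$, so the mechanism is truthful in expectation. Bad tapes cost at most a $2^{-J}\epsilon$ fraction of the revenue and add $\tilde O(\epsilon^{-1/2})$ expected samples per bidder. Fix good tapes.

*Revenue.* Every winner has $\phi\ge0$. For a bid $z\le\bar v_J$ this follows from $\phi\ge S$. For $z>\bar v_J$ it follows from $z\Lambda'(z)\ge\Lambda(z)\ge1$. The expected revenue $\mathrm{Rev}$ equals the expected virtual value of the winner.

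Let $\theta_i=\max\{0,\max_{i'\ne i}S_{i'}\}$. Suppose that bidder $i$ has the highest virtual value, which is positive, but loses. The profiles in which some other bidder exceeds her $\bar v_J$ contribute at most $n2^{-J}\mathrm{Opt}(\mathbf D)$ to the loss in total, by (4) and independence. In the remaining profiles, $S_i\le\theta_i<\infty$, and the mechanism obtains virtual value at least $\theta_i$. Therefore
$$\mathrm{Opt}(\mathbf D)-\mathrm{Rev}\le n2^{-J}\mathrm{Opt}(\mathbf D)+\sum_i\mathbf E\big[(\phi_i-\theta_i)^+\,\mathbf 1[S_i\le\theta_i]\big].$$

Fix the other bids with $\theta_i=\lambda<\infty$, and let $p=\sup\{z:S_i(z)\le\lambda\}\le\bar v_J$. The $i$-th term vanishes if $p\le p^*(\lambda)$. Otherwise it equals $G_\lambda(p^*)-G_\lambda(p)$. By Lemma 9(a), letting $z\uparrow p$, this is at most $52w_*^2\,pQ(p)$. Bidder $i$ wins at all values above $p$, and only at nonnegative virtual values, so she pays at least $pQ(p)$ in expectation. The sum is therefore at most $52w_*^2\,\mathrm{Rev}$, and the total loss is $O(\epsilon/C)\,\mathrm{Opt}(\mathbf D)$.

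*Samples.* By (4), computing the stage-$w$ intervals on all of $[0,z]$ costs $\tilde O(w^{-3})\min\{e^{\Lambda(z)},2^J\}$ samples. For a truthful bid, this is $\tilde O(w^{-3})$ in expectation. So the first stage costs $\tilde O(1)$ per bidder, and Step 3 costs $\sqrt\epsilon\cdot\tilde O(w_*^{-3})=\tilde O(\epsilon^{-1})$ per bidder.

Fix a bidder $i$ and a stage $w$. Let $\theta^\pm=\max\{0,\max_{i'\ne i}S^\pm_{i',w}\}$, where the maximum includes dropped bidders. If $i$ takes part in the next stage, then
$$S^+_{i,w}>0,\qquad S^+_{i,w}\ge\theta^-,\qquad S^-_{i,w}\le\theta^+ .$$
The second inequality holds because, by nesting, a bidder with the largest positive lower endpoint at stage $w$ cannot have been dropped. The third holds because the procedure did not stop.

Let $F=\min\{\Lambda_i^*,J+1\}$. By Lemma 9, these conditions confine $\Lambda_i(v_i)$ to an interval of length at most $24w+F(\theta^+)-F(\theta^-)$, determined by the other bids. The exponential density of $\Lambda_i(v_i)$ cancels the factor $e^{\Lambda_i(v_i)}$ in the cost. The next stage therefore costs bidder $i$, in expectation,
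$$\tilde O(w^{-3})\cdot\big(24w+\mathbf E[F(\theta^+)-F(\theta^-)]\big).$$

For any other bidder and any $\lambda\ge0$, Lemma 9 gives
$$\Pr[S_w^+>\lambda]\le\max\{e^{12w-\Lambda^*(\lambda)},Q(\bar v_J)\},\qquad\Pr[S_w^->\lambda]\ge\max\{e^{-12w-\Lambda^*(\lambda)},Q(\bar v_J)\}.$$
These probabilities differ by a factor of at most $e^{24w}$. Thinning independent events by a common factor reduces the probability of their union by at most that factor. Hence $\Pr[\theta^+>\lambda]\le e^{24w}\Pr[\theta^->\lambda]$. Since $F$ is nondecreasing with values in $[0,J+1]$, we get $\mathbf E[F(\theta^+)-F(\theta^-)]=O(Jw)$. Summing over the stages gives $\sum_w\tilde O(w^{-2})=\tilde O(\epsilon^{-1})$. ∎

## 4 Lower Bounds

We allow the mechanism to run $T$ single-item auctions with the same prior and with fresh, independent bidders in each. It sees all bids first and shares its samples among the auctions. We require only BIC and interim individual rationality for each prior in the family, in expectation over the samples. Payments may have either sign. Table 1 is the case $T=1$.

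**Theorem 4.** *There is a constant $c>0$ such that the following holds for $n\ge2$ and $\epsilon\le c$. Suppose that the expected revenue per auction is at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$ for every $\mathbf D$ in a family. Then, for some $\mathbf D$ in the family, the expected total number of samples is:*

1. *$\Omega(Tn\epsilon^{-2})$ for regular distributions, if $T\le cn/\epsilon$;*
2. *$\Omega(Tn\epsilon^{-1}/\ln n)$ for continuous MHR distributions, if $T\le n$ and $\epsilon\le c/\ln n$;*
3. *$\Omega(TnH\epsilon^{-2})$ for values in $[1,H]$, if $T\le n$ and $H\ge4$.*

*If instead the expected revenue per auction is at least $\mathrm{Opt}(\mathbf D)-\epsilon$, the bound is:*

4. *$\Omega(Tn\epsilon^{-2})$ for values in $[0,1]$, if $T\le n$.*

An auction learned before the bids arrive can be reused $T$ times. For regular bidders, such a learner therefore needs $\Omega(n^2\epsilon^{-3})$ values in total, even if it divides them adaptively among the bidders. The savings in Section 3 come from seeing the bids.

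### 4.1 Meta Hard Instance

As in [10], bidder $1$ has a base distribution $D^b$, and every other bidder has one of two distributions $D^h$ and $D^\ell$. Let $\mathcal H$ be the resulting family of priors. We require disjoint sets $A$ and $B$ of values, and positive numbers $v_0\ge\Delta$, $\mu$, and $\kappa$, such that:

- a) The virtual value under $D^b$ always lies in $[v_0-\Delta,v_0+\Delta]$.
- b) Under both $D^h$ and $D^\ell$, the set $A$ has probability at least $1-1/n$, and virtual values on it are at most $v_0$.
- c) On $B$, we have $\phi^\ell\le v_0-2\Delta$ and $\phi^h\ge v_0+2\Delta$.
- d) $\int_B\min\{dD^h,dD^\ell\}\ge\mu$, and $D^h(B),D^\ell(B)\le2\mu$.
- e) $\int\big(\sqrt{dD^h}-\sqrt{dD^\ell}\big)^2\le\kappa\le\mu/50$.

**Lemma 10.** *Let $T\le1/(4\mu)$. If a mechanism loses at most $n\mu\Delta/56$ expected revenue per auction on every prior in $\mathcal H$, then it reads $\Omega(Tn\mu/\kappa)$ samples in expectation on some prior in $\mathcal H$.*

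### 4.2 Meta Analysis: Proof of Lemma 10

Let $M=\lfloor1/(200\kappa)\rfloor$, and let $N_i$ be the number of samples read from tape $i$. Fix $i\ge2$ and the distributions of the other bidders. Write $\Pr^h$ and $\Pr^\ell$ for the two choices of $D_i$.

Let $W$ consist of all bids, the first $M$ entries of tape $i$, all other tapes, and the coins, including those that select the winner. Then $W$ determines whether $N_i>M$. If $N_i\le M$, it also determines the winners.

Let $E_{it}$ be the event that all of the following hold:

- Bidder $i$'s value in auction $t$ lies in $B$.
- In auction $t$, the values of all bidders other than $1$ and $i$ lie in $A$.
- Bidder $i$'s value lies outside $B$ in every other auction.

Consider the first $M$ entries of tape $i$ together with bidder $i$'s values in the other auctions. By e), their joint laws under the two hypotheses have total variation distance at most $\sqrt{(M+T)\kappa}\le\frac1{10}$. By d), the third condition has probability at least $\frac12$ under either hypothesis. So the pointwise minimum of the two laws of $W$ gives $E_{it}$ mass at least
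$$\mu\Big(1-\frac1n\Big)^{n-2}\Big(\frac12-\frac1{10}\Big)\ge\frac\mu7 .$$
Every realization of $W$ either has $N_i>M$ or determines whether $i$ wins auction $t$. Therefore
$$\Pr\nolimits^h[E_{it},\,N_i>M]+\Pr\nolimits^h[E_{it},\,i\text{ loses }t]+\Pr\nolimits^\ell[E_{it},\,i\text{ wins }t]\ge\frac\mu7 . \tag{11}$$

In each of the last two events, conditions a)–c) show that the virtual surplus in auction $t$ falls short of its maximum by at least $\Delta$. By Lemma 1(b), the expected shortfall is at most the revenue loss.

The events $E_{it}$ are disjoint over $t$ for fixed $i$, and disjoint over $i$ for fixed $t$. Sum (11) over $i$ and $t$, and average over a uniformly random prior in $\mathcal H$:
$$2\sum_{i\ge2}\Pr[N_i>M]+\frac{2T}{\Delta}\cdot\frac{n\mu\Delta}{56}\ge\frac{(n-1)T\mu}{7}\ge\frac{nT\mu}{14}.$$
Thus $\sum_i\Pr[N_i>M]\ge nT\mu/56$, and
$$\mathbf E\sum_iN_i\ge\frac{(M+1)\,nT\mu}{56}=\Omega(Tn\mu/\kappa).\qquad∎$$

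### 4.3 Proof of Theorem 4

In each construction the virtual values are nondecreasing, so no ironing is needed. The inequality $\kappa\le\mu/50$ holds once $c$ is small enough.

**$[1,H]$-Bounded Distributions.** Let $\Delta=C\epsilon$, and let $D^b$ be a point mass at $v_0=2$. Both $D^h$ and $D^\ell$ put mass $\mu=\frac1{4n}$ on the value $3$. On the value $H$ they put mass
$$\frac{(1-2\Delta)\mu}{H-3}\qquad\text{and}\qquad\frac{(1+2\Delta)\mu}{H-3},$$
respectively. The remaining mass is on $1$. Take $A=\{1\}$ and $B=\{3\}$.

The virtual value of $1$ is at most $1$. That of $3$ is $3-(H-3)\Pr[v=H]/\mu$, which equals $2+2\Delta$ under $D^h$ and $2-2\Delta$ under $D^\ell$. Conditions a)–e) hold with $\kappa=O(\Delta^2/(nH))$. The expected highest value is at most $5$, so $\epsilon\,\mathrm{Opt}(\mathbf D)\le n\mu\Delta/56$. Lemma 10 gives $\Omega(TnH\epsilon^{-2})$ for $T\le n$.

**$[0,1]$-Bounded Distributions.** Use the previous instance with $H=4$ and divide all values by $4$.

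**Regular Distributions.** We cap the regular instance of [10]. Let $L=1/(C\epsilon)$, and let $D^b$ be a point mass at $v_0=\frac32$. On the support $[1+\frac1n,\,2L+1]$, define
$$Q^\ell(z)=\frac1{n(z-1)},\qquad Q^h(z)=\begin{cases}Q^\ell(z)&z\le L+1,\\[1mm] \dfrac{L-1}{nL(z-2)}&z>L+1.\end{cases}$$
Both have an atom at $2L+1$. Take $A=[0,L+1)$ and $B=[L+1,2L+1)$.

On $A$ both virtual values equal $1$. On $B$ we have $\phi^\ell=1$ and $\phi^h=2$. The distributions agree on $A$. Outside $A$ they have mass $1/(nL)$ and likelihood ratio $1\pm O(1/L)$. Conditions a)–e) therefore hold with
$$\Delta=\frac14,\qquad\mu=\frac1{3nL},\qquad\kappa=O\Big(\frac1{nL^3}\Big).$$
Moreover, $\mathrm{Opt}(\mathbf D)\le2+n\cdot\frac{2L+1}{2nL}\le4$, so $\epsilon\,\mathrm{Opt}(\mathbf D)\le n\mu\Delta/56$. Lemma 10 gives $\Omega(TnL^2)$ for $T\le3nL/4$.

**Continuous MHR Distributions.** Let $\Delta=\sqrt{C\epsilon\ln n}$ and $z_0=\ln n+2$. Take $A=[0,z_0)$ and $B=[z_0,z_0+\Delta)$. Both distributions have hazard rate $1$ on $A$ and hazard rate $2$ above $B$. On $B$, the hazard rate is $1$ under $D^\ell$ and $1/(1-5\Delta)$ under $D^h$. Let $v_0=z_0-1+3\Delta$, and let $D^b$ be uniform on $[v_0,v_0+\Delta]$. All three distributions are continuous MHR when $\Delta\le\frac1{10}$.

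On $B$ we have $\phi^\ell(z)=z-1\le v_0-2\Delta$ and $\phi^h(z)=z-1+5\Delta\ge v_0+2\Delta$. The likelihood ratio is $1$ on $A$, is $1\pm O(\Delta)$ on $B$, and is $1-O(\Delta^2)$ above $B$. Conditions a)–e) hold with
$$\mu=\tfrac23\Delta e^{-z_0}=\Theta(\Delta/n),\qquad\kappa=O(\Delta^3/n).$$
Since $\mathrm{Opt}(\mathbf D)=O(\ln n)$ and $n\mu\Delta=\Theta(C\epsilon\ln n)$, Lemma 10 applies for $T\le n$. It gives $\Omega(Tn\Delta^{-2})=\Omega(Tn\epsilon^{-1}/\ln n)$. ∎
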